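\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\dist}{\operatorname{dist}}

\title{Polynomial-Time Minimizers of Analytic Semi-Fredholm\\ PDE Losses on the Hypercube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
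\maketitle

\begin{abstract}
Whether the solution of a partial differential equation (PDE) can be computed to $N$ digits in time polynomial in $N$ is a basic question about the limits of numerical simulation. Suarez Cardona, Boche and Kutyniok studied it through least-squares losses on the hypercube. They obtained computability for convex, coercive losses with quadratic growth and a regular minimizer, and polynomial time when the minimizer is analytic.

We consider fixed systems with analytic, polynomial-time computable coefficients whose nonlinear terms obey explicit Sobolev growth conditions. For these systems we replace all of the above hypotheses by a single one, weaker than quadratic growth: the linearization at the minimizer has closed range and finite-dimensional kernel. Every such local minimizer is a limit of polynomial-time computable local minimizers with the same loss. If it is strict, it is itself polynomial-time computable. The approximants are rational functions with prescribed poles. In particular, the stationary Navier--Stokes equations in a cube, with no-slip walls and an analytic polynomial-time force, have a polynomial-time solution for every positive polynomial-time viscosity.

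The range condition cannot be omitted. On the square we construct linear systems with integer polynomial data whose unique solution is analytic and yet exceeds any prescribed computable time bound. We also construct such a system whose unique solution in $H^2$ is not $H^2$-computable.
\end{abstract}

\section{Introduction}

Every simulation of a PDE ends in a finite computation on a digital machine. It is therefore natural to ask which solutions a Turing machine can approximate with a guaranteed error, and how the cost grows with the precision. A useful answer should refer to properties of the equation that can be checked before its solution is known.

Suarez Cardona, Boche and Kutyniok \cite{SBK} approach this question on $\Omega=(-1,1)^d$ through the loss
\begin{equation}\label{eq:source}
\cL[u]=\|\cN[u]-f\|_{H^a(\Omega)}^2+\|u-g\|_{H^b(\partial\Omega)}^2,\qquad u\in H^k(\Omega).
\end{equation}
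Their main result \cite[Theorem 6.15]{SBK} states that the minimizer $u^*$ is an $H^k$-computable solution of the PDE. Besides effectivity and smoothness of the loss, it assumes convexity, coercivity, quadratic growth, and additional regularity of $u^*$. Its quantitative form \cite[Corollary 6.18]{SBK} gives polynomial time if the data and $u^*$ are analytic. It also associates a loss of analyticity with complexity blowup, relative to polynomial surrogates.

These hypotheses are restrictive. The loss of a nonlinear equation is rarely convex. Quadratic growth fails at bifurcation points and along continua of solutions. Moreover, on a cube even the solution of $\Delta u=1$, $u|_{\partial\Omega}=0$, is not analytic up to the boundary when $d\ge2$.

In this work we remove these hypotheses for a large class of systems with analytic coefficients, specified in Definition~\ref{def:adm}. We assume instead that the linearization is semi-Fredholm, as is the case whenever a G{\aa}rding inequality holds. We also show that without this assumption polynomial data can produce analytic solutions of arbitrarily high complexity.

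To outline the method, write the loss as $\|F(u)\|^2$, and let $\ell u\in\R^r$ be finitely many moments of $u$ that detect the kernel of its Hessian. We consider the system
\begin{equation}\label{eq:aug}
Rw=F(u),\qquad DF(u)'w=\ell'\lambda,\qquad \ell u=c,
\end{equation}
where $R$ is a Riesz map and a prime denotes the dual operator. This system is nondegenerate, however degenerate $u^*$ may be. A discrete gradient flow over rational surrogates solves it in polynomial time, uniformly in $c$. The minimizers near $u^*$ then correspond to the zeros of the analytic, polynomial-time function $\lambda(c)$, and we show that polynomial-time points are dense in every such zero set.

\section{Related Work}

Pour-El and Richards \cite{PR} showed that computable data for the wave equation can have noncomputable solutions. For polynomial-time data, the Poisson, Laplace and diffusion equations are tied to the counting class $\#P$ \cite{KSZ,BBK}. Linear evolution systems were classified in terms of $\#P$ and $PSPACE$ in \cite{KPSZ}. In these lower bounds the hard computation is encoded in non-analytic data. In ours the data are integer polynomials, and no complexity conjecture is needed. The closest result we know is due to Denef and Lipshitz \cite{DL}, who found systems that have formal power series solutions but no computable one. Our examples are boundary value problems with a unique solution. They use the two-counter machines of Minsky \cite{Min} and, for noncomputability, the standard device of a series indexed by an enumeration of the halting set \cite{PR}.

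Polynomial-time bounds are known for linear analytic Cauchy problems \cite{SSTZ} and, more recently, for the cubic Klein--Gordon equation with Gevrey data \cite{BMT}. Like \cite{SBK}, these works treat problems with a unique, stable solution. For degenerate problems, the relevant classical fact is that isolated zeros of a polynomial-time analytic function of one variable are polynomial-time computable \cite{KF,Ko}. Lemma~\ref{lem:dense} extends it to zero sets of any dimension, by an argument akin to deflation \cite{LVZ}. The reduction \eqref{eq:aug} is a Lyapunov--Schmidt reduction, of the kind Simon used for analytic functionals \cite{Sim}.

Our analytic tools also have precedents. Weighted analytic regularity at corners and edges was proved for linear systems in polygons and polyhedra in \cite{CDN}, and for the Navier--Stokes equations in polygons in \cite{MS}. Approximation with exponentially clustered poles goes back to Newman \cite{New}; see \cite{GT,BHH} for PDEs and tensor products. To obtain the estimates we need, we use the parameter trick \cite{Ang}, in the spirit of dilation analyticity \cite{AC}, together with Sneiberg's theorem \cite{Sne}. Discretized dual norms in least-squares methods appear in \cite{BLP}.

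\section{Contributions}

The positive results below concern a fixed admissible system on the hypercube and approximation by rational surrogates. The dimension and the order of the system are arbitrary.
\begin{itemize}
\item \textbf{Polynomial time without convexity, growth or regularity assumptions.} Theorem~\ref{thm:main} treats solutions, and for quasilinear systems all local minimizers, at which the linearization is semi-Fredholm. Each of them is a limit of polynomial-time minimizers, and is polynomial-time computable if it is strict. In every case, it can be computed in polynomial time from finitely many of its moments.
\item \textbf{Complexity blowup with analytic solutions.} Theorem~\ref{thm:blowup} gives strictly convex losses on the square, with integer polynomial data, whose minimizer is either analytic and arbitrarily hard to evaluate, or not $H^2$-computable. Neither half of the semi-Fredholm condition can therefore be dropped.
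\item \textbf{Examples without uniqueness or smallness.} Section~\ref{sec:ex} applies the main theorem to subcritical semilinear equations and to the stationary Navier--Stokes equations with analytic polynomial-time data. In both cases the semi-Fredholm condition holds automatically.
\end{itemize}

\section{Variational Framework}

Throughout, $\Omega=(-1,1)^d$, and $\Pi_n$ is the space of polynomials of degree at most $n$ in each variable. Constants $C$ depend only on the fixed problem. Polynomial-time computability of real numbers, and of functions on compact boxes, is meant in the sense of Ko and Friedman \cite{KF,Ko}. We begin with the function spaces.

\begin{definition}
For integers $0\le m\le k$, let $H^{k,m}=H^k(\Omega)\cap H^m_0(\Omega)$ be the space of $H^k$ functions whose normal derivatives of order less than $m$ vanish on every face. A \emph{trial space} is a finite product of such spaces and of copies of $\R$, viewed as constant functions. It carries the usual inner product.

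For a component $u_i\in H^{k,m}$ and $|\beta|\le k$, the derivative $z=\partial^\beta u_i$ has \emph{excess} $e(z)=k-|\beta|$. A real component counts as a derivative of excess $\infty$. We set
\[
\iota(z)=\max\{0,\ 1/2-e(z)/d\},
\]
and collect the derivatives of excess greater than $d/2$ in a vector $Ju$ with $\nu$ entries.
\end{definition}

By the Sobolev and Rellich theorems, $u\mapsto z$ is bounded into $L^p$ if $1/p>\iota(z)$, and compact if in addition $e(z)>0$. The map $J$ is bounded into $C^{1/4}(\overline\Omega)$ and compact into $C^0(\overline\Omega)$. Next, we describe the equations.

\begin{definition}\label{def:adm}
An \emph{analytic datum} is a function that is real-analytic near $\overline\Omega\times\R^\nu$ and polynomial-time computable on $\overline\Omega\times[-M,M]^\nu$ for each $M\in\N$.

Let $X,W$ be trial spaces. An operator $F:X\to W'$ is \emph{admissible} if $\langle F(u),\varphi\rangle$ is a finite sum of terms
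\begin{equation}\label{eq:term}
\int_\Omega A(x,Ju)\,z_0z_1\cdots z_l\,dx,\qquad l\ge0.
\end{equation}
Here $A$ is an analytic datum, $z_0$ is a derivative of $\varphi$, and $z_1,\dots,z_l$ are derivatives of $u$. Each term must be of one of two types:
\begin{enumerate}
\item[(I)] $\iota(z_0)+\dots+\iota(z_l)<1$;
\item[(II)] two of $z_0,\dots,z_l$ have excess $0$, and the others have excess greater than $d/2$.
\end{enumerate}
We call $F$ \emph{quasilinear} if $e(z_0)=0$ in every term of type (II). The \emph{loss} of $F$ is $\cL[u]=\|F(u)\|_{W'}^2$.
\end{definition}

By H\"older's inequality, an admissible operator is a real-analytic map $X\to W'$. We write $R:W\to W'$ for the Riesz isomorphism, which is itself admissible.

The loss \eqref{eq:source} fits this setting as follows. Let $k\ge1$ and $a\le k$ be integers, and let $f,g$ be analytic data depending only on $x\in\overline\Omega$. Put
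\begin{equation}\label{eq:shift}
F(v)=\cN[g+v]-f,\qquad v\in X=H^{k,1},
\end{equation}
with products of spaces in the case of systems. For $a<0$ take $W=H_0^{-a}(\Omega)$. For $a\ge0$ identify $F(v)$ with the list of its derivatives of order at most $a$, and let $W$ be a product of copies of $L^2$. Then \eqref{eq:source} at $g+v$ equals $\|F(v)\|_{W'}^2$.

\begin{lemma}\label{lem:source}
The operator \eqref{eq:shift} is admissible and quasilinear in each of the following cases.
\begin{enumerate}
\item[(i)] $\cN$ is linear of order at most $k-a$, with analytic data as coefficients.
\item[(ii)] $a>d/2$ and $\cN[u]=A(x,(\partial^\beta u)_{|\beta|\le k-a})$ for an arbitrary analytic datum $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (i), after integration by parts if $a<0$, all terms have $l\le1$. Such terms are always of type (I) or (II), and they are quasilinear.

In case (ii), $\iota(z_0)=1/2$. The chain rule produces factors $z_1,\dots,z_l$ with $e(z_j)\ge a-n_j$, where $n_j\ge1$ and $\sum n_j\le a$. If one of them has excess $0$, then $l=1$ and the term has type (II). Otherwise, let $l'$ of them have $\iota>0$. For $l'\le1$ the sum of their indices is less than $1/2$. For $l'\ge2$ it is at most $l'(1/2-a/d)+a/d<1/2$. So the term has type (I).
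\end{proof}

Finally, we state the two structural conditions that we compare.

\begin{definition}
The \emph{quadratic growth condition} (QGC) holds at $u^*$ if $\cL[u]-\cL[u^*]\ge\mu\|u-u^*\|_X^2$ for some $\mu>0$ and all $u$ near $u^*$. The \emph{semi-Fredholm condition} (SFC) holds at $u^*$ if $DF(u^*)$ has closed range and finite-dimensional kernel.
\end{definition}

Unlike the QGC, the SFC is stable under compact perturbations of $DF(u^*)$. It can therefore often be verified from the principal part alone.

\section{Finite-Dimensional Approximations}

Polynomials of moderate degree cannot resolve boundary singularities to high precision. We therefore divide them by a fixed denominator. Let $\D$ be the open unit disc, and set
\[
\xi_j=\frac{2^j-1}{2^j+1}=\tanh\frac{j\ln2}{2}\quad(j\in\Z),\qquad q_n(x)=\prod_{j=1}^n(1-\xi_j^2x^2)^n .
\]

\begin{definition}
The \emph{rational surrogate space} $\cS_n(H^{k,m})$ consists of the functions
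\[
P(x)\prod_{i=1}^d\frac{(1-x_i^2)^m}{q_n(x_i)},\qquad P\in\Pi_{3n^2}.
\]
We set $\cS_n(\R)=\R$ and define $\cS_n(X)$ componentwise. A surrogate is described by the vector $\theta$ of its real components and of the monomial coefficients of the polynomials $P$.
\end{definition}

These spaces increase with $n$. The next lemma shows that one can compute with them.

\begin{lemma}\label{lem:arith}
\begin{enumerate}
\item[(i)] For $v\in\cS_n(X)$ we have $2^{-Cn^3}|\theta|\le\|v\|_X\le2^{Cn^3}|\theta|$. The derivatives of $v$ up to any fixed order are bounded on $\overline\D^d$ by $2^{Cn^3}\|v\|_X$.
\item[(ii)] For a polynomial $P$ with rational coefficients, $\int_\Omega P\prod_iq_n(x_i)^{-l}dx$ can be computed to within $2^{-N}$ in time polynomial in $N$, $n$, $l$, and the degree and bit length of $P$.
\end{enumerate}
\end{lemma}

We measure regularity in two ways. The first is a small gain in the Sobolev scale.

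\begin{lemma}\label{lem:scale}
For $|s|<1/2$, define $X_s$ by replacing each factor $H^{k,m}$ of $X$ with the space of $H^{k+s}(\Omega)$ functions that satisfy the same boundary conditions. Up to equivalent norms, these spaces form a Hilbert scale. Moreover, fix $0<s<1/2$ and $\kappa\in\N$. For $u\in X_s$ and $t\ge1$ there is $u_t\in X\cap C^\infty(\overline\Omega)$ with
\[
\|u-u_t\|_X\le Ct^{-s}\|u\|_{X_s},\qquad \|u_t\|_{C^\kappa(\overline\Omega)}\le Ct^C\|u\|_X .
\]
\end{lemma}

The second is analyticity along a flow that preserves every face. For $\tau\in\R^d$ let
\[
\Phi_\tau(x)=\Big(\frac{x_i+\tanh\tau_i}{1+x_i\tanh\tau_i}\Big)_{i=1}^d,\qquad T_\tau u=u\circ\Phi_\tau .
\]
Then $\Phi_\tau(\tanh\sigma)=\tanh(\sigma+\tau)$ componentwise. The operators $T_\tau$ form a strongly continuous group on $X$ and on $X\cap C^\kappa(\overline\Omega)$, with norms at most $Ce^{C|\tau|}$.

\begin{definition}
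The class $\cA(s,\rho,M)$ consists of all $u$ with $\|u\|_{X_s}\le M$ for which $\tau\mapsto T_\tau u$ extends holomorphically to the polydisc $\{|\tau_i|<\rho\}$, with values in the complexification of $X$ and norm at most $M$.
\end{definition}

\begin{proposition}\label{prop:approx}
For $0<s<1/2$ and $\rho>0$ there are $C,\gamma>0$ such that
\[
\dist_X(u,\cS_n(X))\le CMe^{-\gamma n}\qquad\text{for all }M>0,\ u\in\cA(s,\rho,M),\ n\ge1.
\]
\end{proposition}

The three results of this section are proved in Appendix~\ref{app:A}.

\section{Computability and Complexity in Sobolev Spaces}

An element of a Sobolev space $H^k$ is \emph{$H^k$-computable} if a Turing machine, given $N$, outputs a rational polynomial within distance $2^{-N}$ of it; compare \cite{PR}. We use the following quantitative notion.

\begin{definition}\label{def:poly}
An element $u$ of a trial space $X$ is \emph{polynomial-time computable} if a Turing machine, given $N$, outputs in time polynomial in $N$ an integer $n$ in unary and the rational coefficient vector of some $v\in\cS_n(X)$ with $\|u-v\|_X\le2^{-N}$.
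\end{definition}

\begin{remark}\label{rk:notions}
By Lemma~\ref{lem:arith}, such an element has the following properties. It is computable in the above sense. Its derivatives of excess greater than $d/2$ are polynomial-time computable on $\overline\Omega$ in the sense of Ko and Friedman. Its $H^k$-orthogonal projection onto $\Pi_n$ can be computed to within $2^{-N}$ in time polynomial in $n$ and $N$. Hence, if $u$ is analytic near $\overline\Omega$, it is also polynomial-time computable with polynomial surrogates, as in \cite{SBK}.
\end{remark}

We also use a standard consequence of tensor Chebyshev interpolation; see \cite{KMRZ,Tre}. Let $A$ be analytic near a compact rational box $B$ and polynomial-time computable on $B$. Then one can compute, in time polynomial in $N$, a rational polynomial $A^N$ with
\begin{equation}\label{eq:cheb}
\deg A^N=O(N),\qquad \text{coefficients bounded by }2^{O(N)},\qquad \|A-A^N\|_{C^1(B)}\le2^{-N}.
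\end{equation}
In particular, each partial derivative of $A$ is polynomial-time computable on $B$.

\subsection{Complexity of PDE Solutions}

A \emph{moment map} is a map $\ell:X\to\R^r$ whose components have the form $u\mapsto\int_\Omega P\cdot u\,dx$, where $P$ is a vector of rational polynomials. These functionals separate points, so their span is dense in $X'$. We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let $F:X\to W'$ be admissible, and let $u^*$ be a local minimizer of its loss $\cL$. Suppose that $F$ is quasilinear or that $F(u^*)=0$. If the SFC holds at $u^*$, then the following statements hold.
\begin{enumerate}
\item[(a)] $u^*$ is the limit in $X$ of polynomial-time computable local minimizers $u_j$ with $\cL[u_j]=\cL[u^*]$. The number $\cL[u^*]$ is polynomial-time computable.
\item[(b)] If $u^*$ is a strict local minimizer, for instance an isolated solution of $F(u)=0$, then $u^*$ is polynomial-time computable.
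\item[(c)] There is a moment map $\ell:X\to\R^r$ such that $u^*$ is polynomial-time computable from an oracle for $\ell u^*$. If $F(u^*)=0$, one can take $r=\dim\ker DF(u^*)$.
\end{enumerate}
Both the SFC and strictness follow from the QGC at $u^*$.
\end{theorem}

The proof relies on two results. The first treats nondegenerate problems with parameters.

\begin{proposition}\label{prop:branch}
Let $F:X\to W'$ be admissible and let $p:W\to\R^r$ be a moment map. Suppose that $F(u^*)=p'c^*$ and that $DF(u^*)$ is invertible. Let $u(c)$ be the analytic branch of solutions of $F(u)=p'c$ through $u^*$. Then one oracle machine computes $u(c)$ in polynomial time from an oracle for $c$, for all $c$ in a neighborhood of $c^*$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

The second result handles the degenerate directions. In neither statement is $c^*$ assumed to be computable.

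\begin{lemma}\label{lem:dense}
Let $\psi$ be real-analytic on an open set $U\subseteq\R^r$ and polynomial-time computable on every compact rational box in $U$. Then every zero $c^*$ of $\psi$ is a limit of zeros with polynomial-time computable coordinates.
\end{lemma}

\begin{proof}
We use induction on $r$, the case $r=0$ being trivial. If $\psi$ vanishes near $c^*$, take rational points. Otherwise $\psi$ vanishes to finite order at $c^*$. After relabeling the variables, some derivative $\zeta=\partial^\beta\psi$ then satisfies $\zeta(c^*)=0$ and $\partial_r\zeta(c^*)\ne0$. By \eqref{eq:cheb}, $\zeta$ is polynomial-time computable on compact rational boxes.

Choose such a box $B\times I$, with $c^*=(y^*,t^*)$ in its interior, on which $|\partial_r\zeta|\ge\varepsilon$ for a rational $\varepsilon>0$. Choose it so that the zeros of $\zeta$ in it form the graph of an analytic function $\eta:B\to\operatorname{int}I$. We have $|\zeta(y,t)|\ge\varepsilon|t-\eta(y)|$. Hence an evaluation of $\zeta(y,t)$ to within $\varepsilon2^{-N-2}$ either determines its sign or shows that $|t-\eta(y)|\le2^{-N}$. Bisection therefore computes $\eta$ in polynomial time.

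The function $y\mapsto\psi(y,\eta(y))$ satisfies the hypotheses in $r-1$ variables and vanishes at $y^*$. By induction it has polynomial-time zeros $y$ arbitrarily close to $y^*$. The points $(y,\eta(y))$ are the required zeros of $\psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: the Hessian.} Put $S=DF(u^*)$ and $w^*=R^{-1}F(u^*)$. Since $u^*$ is a local minimizer, $S'w^*=0$ and
\[
\cH:=\tfrac12D^2\cL[u^*]=S'R^{-1}S+K\ge0,\qquad \langle Kh,\tilde h\rangle:=\langle D^2F(u^*)(h,\tilde h),w^*\rangle .
\]
The operator $K:X\to X'$ is compact. Indeed, $K=0$ if $F(u^*)=0$. If $F$ is quasilinear, at most one of $z_1,\dots,z_l$ in \eqref{eq:term} has excess $0$. So in each term of $K$, one of $h,\tilde h$ enters through a compact embedding.

The QGC clearly implies strictness. It also gives $\mu\|h\|^2\le\|Sh\|^2+\|Kh\|\,\|h\|$, and hence $\|h\|\le C(\|Sh\|+\|Kh\|)$. As $K$ is compact, this estimate implies the SFC. This proves the last assertion of the theorem.

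Now assume the SFC. Then $S'R^{-1}S$ is Fredholm, and so is $\cH$. Let $r=\dim\ker\cH$, which equals $\dim\ker S$ if $F(u^*)=0$. Choose a moment map $\ell:X\to\R^r$ that is bijective on $\ker\cH$. Since $\cH$ is symmetric, nonnegative and Fredholm, $\langle\cH h,h\rangle\ge C^{-1}\dist(h,\ker\cH)^2$. As $\ker\ell$ is a closed complement of $\ker\cH$, the form $\cH$ is coercive on $\ker\ell$.

\emph{Step 2: the augmented system.} On the trial space $X\times W\times\R^r$, with test space $W\times X\times\R^r$, define
\[
\widehat F(u,w,\lambda)=\big(Rw-F(u),\ DF(u)'w-\ell'\lambda,\ \ell u\big).
\]
This operator is admissible. To see this, note that (I) and (II) are symmetric in $z_0,\dots,z_l$. Differentiating a factor $z_j$ in \eqref{eq:term} leaves the list of excesses unchanged. Differentiating $A$ yields another analytic datum and one more factor of excess greater than $d/2$. The terms containing $\ell$ have type (I).

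With $c^*=\ell u^*$ we have $\widehat F(u^*,w^*,0)=(0,0,c^*)$. The derivative at this point is
\[
(h,z,\lambda)\mapsto(Rz-Sh,\ S'z+Kh-\ell'\lambda,\ \ell h).
\]
Eliminating $z$ leaves $(h,\lambda)\mapsto(\cH h-\ell'\lambda,\ell h)$. This map is bijective, because $\ell$ is onto and $\cH$ is coercive on $\ker\ell$.

We apply Proposition~\ref{prop:branch} to $\widehat F$, with $p$ the projection onto $\R^r$. It gives an analytic solution $(u(c),w(c),\lambda(c))$ of \eqref{eq:aug} for $c$ near $c^*$, computable in polynomial time from $c$. Since $u(c^*)=u^*$, this proves (c).

\emph{Step 3: selection of the moments.} Let $E(c)=\cL[u(c)]=\|w(c)\|_W^2$. Equation \eqref{eq:aug} and the identity $\ell\,Du(c)=I$ give $\nabla E(c)=2\lambda(c)$. The gradient inequality of {\L}ojasiewicz \cite{Loj} for the analytic function $E$ states that
\[
|E(c)-E(c^*)|^{\vartheta}\le C|\nabla E(c)|\qquad\text{near }c^*,
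\]
for some $\vartheta\in(0,1)$. Thus $E(c)=E(c^*)$ at every zero of $\lambda$ near $c^*$.

Lemma~\ref{lem:dense}, applied to $\psi=|\lambda|^2$, provides polynomial-time zeros $c_j\to c^*$. The functions $u_j=u(c_j)$ are polynomial-time computable and converge to $u^*$. For large $j$ they have the same loss as $u^*$ and lie in an open ball on which $u^*$ minimizes $\cL$. They are therefore local minimizers. Also, $\cL[u^*]=\|w(c_j)\|_W^2$ is polynomial-time computable by Lemma~\ref{lem:arith}. This proves (a).

If $u^*$ is strict, then $u_j=u^*$ for large $j$, which proves (b).
\end{proof}

For the losses of \cite{SBK}, the theorem reads as follows.

\begin{corollary}\label{cor:source}
Let $f,g$ be analytic data on $\overline\Omega$, and suppose that \eqref{eq:shift} is admissible, as in Lemma~\ref{lem:source}. Let $u^*\in H^k(\Omega)$ be a zero of the loss \eqref{eq:source}. Then $u^*$ is polynomial-time computable in $H^k(\Omega)$ if the loss satisfies the QGC at $u^*$. More generally, this holds if $u^*$ is an isolated zero and $D\cN[u^*]:H^{k,1}\to H^a(\Omega)$ has closed range and finite-dimensional kernel.
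\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to $u^*-g$, and approximate $g$ by \eqref{eq:cheb}.
\end{proof}

\subsection{Complexity Blowup}

The next result shows that convexity, uniqueness and analyticity of the solution together imply no computable time bound.

\begin{theorem}\label{thm:blowup}
Let $d=2$. Consider losses
\[
\cL[u]=\|\cN u-f\|_{H^1(\Omega)}^2+\|u\|_{L^2(\partial\Omega)}^2
\]
on vector-valued $H^2(\Omega)$, where $\cN$ is a linear first-order system, possibly overdetermined. Let the coefficients of $\cN$ and the entries of $f$ belong to $\Z[x_1,x_2]$.
\begin{enumerate}
\item[(a)] For every computable $t:\N\to\N$ there is a strictly convex loss of this form with a zero $u^*$ that is analytic near $\overline\Omega$, such that no Turing machine computes $u_1^*(0,0)$ to within $2^{-N}$ in time $O(t(N))$.
\item[(b)] There is a strictly convex loss of this form with a zero that is not $H^2$-computable.
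\end{enumerate}
\end{theorem}

The proof prescribes the Fourier coefficients of one component. Let
\[
\chi(x)=\Big(\frac{1+ix}{1-ix}\Big)^2=e^{4i\arctan x},\qquad \varrho_j=1-x_j^2 .
\]
The powers $\chi^m$, $m\in\Z$, form an orthonormal basis of $L^2(-1,1)$ for the measure $\frac2\pi\frac{dx}{1+x^2}$.

\begin{lemma}\label{lem:machine}
Let $\alpha:\N\to\Z$ be computable, where $0\in\N$. There is an odd multiple $Q$ of $3$ with the following property. Set $\bar\alpha(m)=\alpha(n)$ if $m=2^nm'$ with $m'$ coprime to $2Q$, and $\bar\alpha(m)=0$ for all other $m\ge1$. Let
\[
h=\sum_{m\ge1}h_m\chi(x_1)^m,\qquad h_m=2^{\bar\alpha(m)-m},
\]
and suppose that $\sum m^4h_m^2<\infty$. Then there is a strictly convex loss of the form in Theorem~\ref{thm:blowup} with a zero $u^*$ such that $u_1^*+iu_2^*=\varrho_1\varrho_2h$. If $\alpha$ is bounded, then $u^*$ is analytic near $\overline\Omega$.
\end{lemma}

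\begin{proof}
See Appendix~\ref{app:C}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blowup}]
(a) By diagonalization, there is a decidable set of integers $n$ that cannot be decided in time $O((t(2^n+5)+2^n)^2)$. Let $\alpha$ be its indicator function. The solution in Lemma~\ref{lem:machine} is analytic, and
\[
u_1^*(0,0)=1+\sum_{m\ge1}\bar\alpha(m)2^{-m}.
\]
Every third binary digit of this number is zero, so its tail after digit $j$ is at most $2^{-j}-2^{-j-3}$. Consequently, if $y$ approximates it to within $2^{-j-5}$, then $y+2^{-j-5}$ has the correct first $j$ digits. Digit number $2^n$ is $\alpha(n)$. An algorithm with running time $O(t(N))$ would therefore contradict the choice of $\alpha$.

(b) Let $\pi:\N\to\N$ be an injective computable enumeration of the halting set, and let $\alpha(n)=2^n-2n-\pi(n)$. For $m=2^nm'$ with $m'$ coprime to $2Q$,
\[
m^2h_m=(m')^2\,2^{-2^n(m'-1)}\,2^{-\pi(n)}\le(m')^2\,2^{1-m'}\,2^{-\pi(n)} .
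\]
For the other $m$ we have $h_m=2^{-m}$. Hence $\sum m^4h_m^2<\infty$, and Lemma~\ref{lem:machine} applies.

Suppose that $u^*$ is $H^2$-computable. Since $1+\chi(x_1)=2\varrho_1/(1-ix_1)^2$, integration in $x_2$ shows that $(1+\chi)h$ is computable in $H^2(-1,1)$. Its second derivative with respect to the angle $4\arctan x_1$ is then $L^2$-computable. By Parseval's identity, the Fourier coefficients $-m^2(h_m+h_{m-1})$ of this derivative, where $h_0=0$, tend to zero with a computable modulus. At $m=2^n$ their absolute value is at least $2^{-\pi(n)}$. So from $j$ we can compute an index beyond which $\pi(n)>j$. This decides the halting set, a contradiction.
\end{proof}

\subsection{Scope of the Results}

\begin{remark}[Both parts of the SFC are needed]
On a product of copies of $H^{2,1}$, the operators $F(u)=\cN u-f$ of Theorem~\ref{thm:blowup} are admissible and have injective derivative. So the closed range cannot be omitted from Theorem~\ref{thm:main}. The scalar operator $u\mapsto\|\cN u-f\|_{L^2}^2$, with $W=\R$, is also admissible and has the same unique zero. Its derivative there is zero and thus has closed range. So the finite-dimensional kernel cannot be omitted either.
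\end{remark}

\begin{remark}[Non-analytic data]
Theorem 6.15 of \cite{SBK} also allows non-analytic data. For such data our conclusion fails unless $FP=\#P$, already for $u'=f$ with a smooth polynomial-time $f$ \cite[Theorem 5.33]{Ko}.

Mere computability follows from standard arguments. Let $\cL$ be a computable functional on $H^k$ with a unique zero $u^*$. If $\cL[u]\ge\mu\|u-u^*\|^2$ everywhere, it suffices to search for a rational polynomial with loss below $\mu4^{-N}$. If instead $\dist(u^*,\Pi_n)=O(n^{-s})$ for some $s>0$, then $u^*$ is the only zero in an effectively compact set, and is again computable. Theorem~\ref{thm:blowup}(b) shows that growth and regularity cannot both be dropped.
\end{remark}

\begin{remark}[Model and restrictions]
As in \cite{SBK}, the problem and the solution are fixed. The machine contains finitely many constants and an initial guess, and we do not claim that these can be computed from the equation. The lower bound in \cite[Corollary 6.18]{SBK} concerns polynomial surrogates, as its authors point out, so it does not conflict with Corollary~\ref{cor:source}. In contrast, Theorem~\ref{thm:blowup}(a) concerns a single real number and does not depend on the surrogates. Definition~\ref{def:adm} excludes critical Sobolev growth and non-analytic nonlinearities, such as that of the Eikonal loss in \cite{SBK}.
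\end{remark}

\section{Complexity of PDE Solutions: Examples}\label{sec:ex}

In the following two examples, the hypotheses of Theorem~\ref{thm:main} can be checked without any knowledge of the solutions.

\subsection{Semilinear Elliptic Equations}

\begin{theorem}
Let $g,A_0,\dots,A_l$ be analytic data on $\overline\Omega$, with $(l+1)(d-2)<2d$. On $g+H_0^1(\Omega)$ consider
\[
\cL[u]=\Big\|\Delta u-\sum_{j=0}^lA_ju^j\Big\|_{H^{-1}(\Omega)}^2 .
\]
Then every local minimizer is an $H^1$-limit of polynomial-time computable local minimizers with the same loss. Every isolated solution and every locally minimal value of $\cL$ is polynomial-time computable.
\end{theorem}

\begin{proof}
After the shift by $g$, the Laplacian gives terms of type (II). All other terms have type (I) by the condition on $l$. The linearization at any point is a compact perturbation of the isomorphism $\Delta:H_0^1\to H^{-1}$. So Theorem~\ref{thm:main} applies.
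\end{proof}

For $l=0$ this is the Poisson equation. With rational surrogates, the corner compatibility conditions that accompany \cite[Theorem 7.3]{SBK} are thus not needed.

\subsection{The Stationary Navier--Stokes Equations}

Let $d=3$. We consider weak solutions $(u,p)\in H_0^1(\Omega)^3\times L^2(\Omega)$ of
\begin{equation}\label{eq:NS}
-\eta\Delta u+(u\cdot\nabla)u+\nabla p=f,\qquad \operatorname{div}u=0 .
\end{equation}
We call a viscosity $\eta>0$ \emph{critical} if the linearization at some solution has a kernel element with nonzero velocity.

\begin{theorem}
Let the components of $f$ be analytic data on $\overline\Omega$.
\begin{enumerate}
\item[(a)] For every polynomial-time computable $\eta>0$, the system \eqref{eq:NS} has a polynomial-time computable weak solution. Such solutions are dense in the set of all weak solutions.
\item[(b)] Every isolated point of the set of critical viscosities is polynomial-time computable.
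\end{enumerate}
\end{theorem}

\begin{proof}
Take $X=W=H_0^1(\Omega)^3\times L^2(\Omega)$. The convective term has type (I), since $1/6+1/2+1/6<1$. The Stokes operator $X\to W'$ is Fredholm \cite[Chapter I]{GR}, and the linearized convective term is compact. So the SFC holds everywhere. A weak solution exists for every $\eta>0$ by Leray's theorem \cite[Chapter IV]{GR}. Now (a) follows from Theorem~\ref{thm:main}(a).

For (b), treat $\eta$ as a real unknown. Add the linearized equations for a second pair $(h,\tilde p)$, together with the scalar equation $\int_\Omega|h|^2dx=1$. The resulting system is admissible. Its linearization at a point with $\eta>0$ consists of two Stokes operators and a compact remainder, so the SFC holds. By Theorem~\ref{thm:main}(a), every critical viscosity is a limit of polynomial-time critical viscosities. This proves (b).
\end{proof}

\section{Conclusion}

For admissible analytic systems on the hypercube, a semi-Fredholm linearization guarantees polynomial-time computable solutions arbitrarily close to a given solution. For quasilinear systems the same holds for local minimizers of the loss. Convexity, coercivity, quadratic growth and a priori regularity are not needed. Without the semi-Fredholm condition, a linear system with polynomial data on a square can have a unique analytic solution of arbitrarily high complexity. Analyticity of the solution is thus neither necessary nor sufficient for polynomial time in the sense of Definition~\ref{def:poly}.

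We have not tried to optimize the exponents in the running times. Critical nonlinearities and curved domains are not treated here.

\appendix

\section{Rational Approximation}\label{app:A}

\begin{proof}[Proof of Lemma~\ref{lem:arith}]
Write a component of $v$ as $\widetilde P/\prod_iq_n(x_i)$, with $\widetilde P=P\prod_i(1-x_i^2)^m$. Since $0<q_n\le1$ on $[-1,1]$, we have $\|\widetilde P\|_{L^2}\le\|v\|_X$. Expansion in Legendre polynomials bounds the coefficients of $\widetilde P$, and hence those of $P$, by $2^{Cn^2}\|v\|_X$. On $\overline\D$ we have $|q_n|\ge(1-\xi_n^2)^{n^2}\ge2^{-n^3}$. The quotient rule therefore bounds the derivatives of $v$ on $\overline\D^d$ by $2^{Cn^3}|\theta|$. This proves (i).

The integral in (ii) is a sum of products of integrals $\int_{-1}^1x^jq_n(x)^{-l}dx$. The poles are known rational numbers, so the partial fraction expansions can be found by rational linear algebra of polynomial size. Each integral is then an explicit element of $\mathbb Q+\mathbb Q\ln2$.
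\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
It suffices to treat one factor $H^{k,m}$. First let $d=1$ and $k\ge1$. Let $\Lambda^{2k}$ be the self-adjoint operator in $L^2$ given by the form $\int(u^{(k)}v^{(k)}+uv)$ on $H^{k,m}$. Its domain consists of the $H^{2k}$ functions with $u^{(j)}(\pm1)=0$ for $j<m$ and for $k\le j<2k-m$.

Grisvard's theorem \cite{Gri} states that for $0\le\sigma\le2k$ with $\sigma-1/2\notin\Z$, the domain of $\Lambda^\sigma$ consists of the $H^\sigma$ functions that satisfy those conditions whose order is less than $\sigma-1/2$. Hence $X_s=D(\Lambda^{k+s})$. For $k=0$, use the operator $\Lambda$ associated with $H^{1,0}$, and use duality for $s<0$.

On the cube, $H^\sigma(\Omega)$ for $\sigma\ge0$ is the intersection of the $d$ spaces with $\sigma$ derivatives in one variable. This follows by successive reflections and the Fourier transform. Thus $X_s$ is the Hilbert scale generated by the sum of the commuting operators $\Lambda_1,\dots,\Lambda_d$.

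Let $u_t$ be the spectral projection of $u$ onto the eigenvalues at most $t$. The first estimate is then immediate. The number of these eigenvalues is polynomial in $t$. The eigenfunctions are products of smooth solutions of the one-dimensional equation, so their $C^\kappa$ norms are also polynomial in $t$. This gives the second estimate.
\end{proof}

Before proving Proposition~\ref{prop:approx}, we approximate functions that are holomorphic in the polydisc.

\begin{lemma}\label{lem:disc}
Let $\kappa=k+2$. Suppose that $f$ is holomorphic in $\D^d$, that its derivatives of order at most $d\kappa+1$ are bounded by $M$, and that $f|_\Omega\in H^{k,m}$. Then $\dist_{H^k}(f,\cS_n(H^{k,m}))\le CM2^{-n}$.
\end{lemma}

\begin{proof}
We may assume that $n$ is large. First let $f$ be a holomorphic function of one variable, of class $C^\kappa(\overline\D)$. Let $Hf$ be the polynomial of degree less than $2\kappa$ that matches the derivatives of $f$ of order less than $\kappa$ at $\pm1$. By Taylor's formula, $g=(f-Hf)/(1-z^2)^\kappa$ is continuous on $\overline\D$, with $\|g\|_\infty\le C\|f\|_{C^\kappa}$. Define
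\[
B(z)=\prod_{|j|\le n}\Big(\frac{z-\xi_j}{1-\xi_jz}\Big)^n,\qquad
\cI f(z)=Hf(z)+\frac{(1-z^2)^\kappa}{2\pi i}\oint_{|\zeta|=1}\frac{B(\zeta)-B(z)}{B(\zeta)(\zeta-z)}\,g(\zeta)\,d\zeta .
\]
Then $q_n\cI f$ is a polynomial of degree at most $2n^2+n+2\kappa\le3n^2$. The function $\cI f$ has the same derivatives of order less than $\kappa$ at $\pm1$ as $f$. Since $|B|=1$ on the unit circle, Cauchy's formula gives
\begin{equation}\label{eq:rem}
|f(z)-\cI f(z)|\le\frac{|1-z^2|^\kappa\,|B(z)|}{1-|z|}\,\|g\|_\infty,\qquad z\in\D .
\end{equation}

Let $x\in(-1,1)$ and $|z-x|\le(1-|x|)/5$. In the pseudo-hyperbolic metric $|z-w|/|1-\bar wz|$, the point $z$ is within $1/5$ of $x$. If $|x|\le\xi_n$, then $x$ is within $\tanh(\frac14\ln2)<1/5$ of some $\xi_j$ with $|j|\le n$, so $|B(z)|\le2^{-n}$. If $|x|>\xi_n$, then $1-|x|\le2^{1-n}$. In both cases $|B(z)|\le2^{1-n}/(1-|x|)$. Hence \eqref{eq:rem} is at most $C2^{-n}(1-|x|)^k\|g\|_\infty$ on this disc. Cauchy's estimates yield
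\begin{equation}\label{eq:oned}
\|f-\cI f\|_{C^k[-1,1]}\le C2^{-n}\|f\|_{C^\kappa(\overline\D)} .
\end{equation}

Now let $f$ be as in the lemma. Its derivatives of order at most $d\kappa$ are Lipschitz, so they extend continuously to $\overline\D^d$. Let $\cI_i$ denote $\cI$ acting in the $i$-th variable, and write
\[
f-\cI_1\cdots\cI_df=\sum_{i=1}^d\cI_1\cdots\cI_{i-1}(I-\cI_i)f .
\]
Fix $j\le k$ and $x\in[-1,1]$. By \eqref{eq:oned} and the Hahn--Banach theorem, the one-variable functionals $(\cI f)^{(j)}(x)$ and $(f-\cI f)^{(j)}(x)$ are integrals of $f,f',\dots,f^{(\kappa)}$ against measures on $\overline\D$. Their total masses are at most $C$ and $C2^{-n}$, respectively. Fubini's theorem therefore bounds the sum by $CM2^{-n}$ in $C^k(\overline\Omega)$.

For $j<m$, the restriction of $\partial_i^jf$ to $z_i=\pm1$ is holomorphic in the other variables and vanishes at real points. So it vanishes identically. Hence $\cI_1\cdots\cI_df$ satisfies the boundary conditions, and its numerator is divisible by $\prod_i(1-x_i^2)^m$. Its real part is the required surrogate.
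\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
We treat one component $u\in H^{k,m}$. For $\omega\ge1$ define
\[
G_\omega v=\int_{\R^d}k_\omega(\tau)\,T_\tau v\,d\tau,\qquad k_\omega(\tau)=\prod_{i=1}^de^{-\tau_i^2}\frac{\sin\omega\tau_i}{\pi\tau_i}.
\]
The norm of $G_\omega$ on $X$ is at most $C\omega^d$.

By the group law, $\tau\mapsto T_\tau u$ extends holomorphically to the tube $|\operatorname{Im}\tau_i|<\rho$, with norm at most $CMe^{C|\operatorname{Re}\tau|}$. Let $V(\tau)=e^{-\tau\cdot\tau}T_\tau u$. A shift of contour bounds its Fourier transform by $\|\widehat V(y)\|_X\le CMe^{-\rho|y|_1/2}$. Now $u=V(0)$ is the integral of $(2\pi)^{-d}\widehat V$ over $\R^d$, while $G_\omega u$ is its integral over $[-\omega,\omega]^d$. Therefore
\[
\|u-G_\omega u\|_X\le CMe^{-\rho\omega/2}.
\]

Let $Z=X\cap C^{d\kappa+1}(\overline\Omega)$ with $\kappa=k+2$. Take $u_t$ from Lemma~\ref{lem:scale}, and put $f=G_\omega u_t$. The function
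\[
U(\tau)=\int_{\R^d} k_\omega(\sigma-\tau)\,T_\sigma u_t\,d\sigma
\]
is entire with values in the complexification of $Z$, and it equals $T_\tau f$ for real $\tau$. Moreover, $\|U(i\theta)\|_Z\le CMe^{C\omega}t^C$ for $\theta\in[-\pi/4,\pi/4]^d$.

Since $\tanh$ maps the strip $|\operatorname{Im}\zeta|<\pi/4$ conformally onto $\D$, the formula $f(\tanh\zeta)=U(\zeta)(0)$ extends $f$ holomorphically to $\D^d$. The identity theorem gives $U(\tau)(\tanh\sigma)=U(\tau+\sigma)(0)$ for real $\sigma$. Hence
\[
f(\Phi_{i\theta}(x))=U(i\theta)(x),\qquad x\in\Omega,\quad |\theta_j|<\pi/4 .
\]
The points $\Phi_{i\theta}(x)$ cover $\D^d$. Each coordinate of $\Phi_{i\theta}$ has derivative of modulus between $1$ and $2$, and uniformly bounded derivatives of each higher order. By the chain rule, the derivatives of $f$ of order at most $d\kappa+1$ are bounded on $\D^d$ by $CMe^{C\omega}t^C$.

We apply Lemma~\ref{lem:disc} to $f$ and use $u-f=(u-G_\omega u)+G_\omega(u-u_t)$. This gives
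\[
\dist_X(u,\cS_n(X))\le CM\big(e^{-\rho\omega/2}+\omega^dt^{-s}+2^{-n}e^{C\omega}t^C\big).
\]
The claim follows by taking $\omega=1+\varepsilon n$ and $t=e^{\varepsilon n}$, with $\varepsilon>0$ small.
\end{proof}

\section{Nondegenerate Problems}\label{app:B}

We write $W'_s=(W_{-s})'$. We use Sneiberg's theorem \cite{Sne} in the following form. If an operator is bounded $X_s\to W'_s$ for all small $|s|$ and invertible for $s=0$, then it is invertible for all sufficiently small $|s|$.

We also use three standard facts, valid for $|s|<1/4$. A derivative of excess $0$ maps $X_s$ into $H^s(\Omega)$. The spaces $H^s(\Omega)$ and $H^{-s}(\Omega)$ are dual. Functions in $C^{1/4}(\overline\Omega)$ act on them as bounded multipliers.

\begin{lemma}\label{lem:reg}
Under the assumptions of Proposition~\ref{prop:branch}, there are $s,\rho,M>0$ such that $u(c)\in\cA(s,\rho,M)$ for all $c$ near $c^*$.
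\end{lemma}

\begin{proof}
\emph{Analyticity along the flow.} For real $\tau$, define
\[
\langle\Psi(\tau,v,c),\varphi\rangle=\langle F(T_{-\tau}v)-p'c,\ T_{-\tau}\varphi\rangle .
\]
Substitute $x=\Phi_\tau(y)$ in each integral. A derivative of $T_{-\tau}v$ or $T_{-\tau}\varphi$ becomes a combination of derivatives of $v$ or $\varphi$ of the same or larger excess. The coefficients and the Jacobian are analytic in $(\tau,y)$ near $\{0\}\times\overline\Omega$. Increasing an excess preserves the alternative (I) or (II). Hence $\Psi$ extends holomorphically to a complex neighborhood of $(0,u^*,c^*)$.

At this point $\Psi=0$ and $D_v\Psi=DF(u^*)$. By the implicit function theorem, the nearby zeros of $\Psi$ are given by a bounded holomorphic map $v=V(\tau,c)$. For small real $\tau$ and real $c$ near $c^*$, the function $T_\tau u(c)$ is a zero. It is close to $u^*$ by strong continuity. Thus $T_\tau u(c)=V(\tau,c)$, which is the required extension.

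\emph{Gain of smoothness.} Write $F(u)=L_uu+G(u)$, where $L_uu$ collects the terms of type (II) with $e(z_0)=0$. Thus $\langle L_uh,\varphi\rangle$ is a sum of terms $\int b_u\,\partial^\beta h_i\,\partial^{\beta'}\varphi_j$. Both derivatives have excess $0$, and $b_u\in C^{1/4}$ depends continuously on $u\in X$. So $L_u:X_s\to W'_s$ is bounded and depends continuously on $u$, for $|s|<1/4$.

We claim that $G(u)$ is bounded in $W'_s$ for small $s>0$, uniformly for $u$ near $u^*$. If $e(z_0)>0$, the embedding used for $z_0$ remains valid after a small loss of smoothness. If $e(z_0)=0$, the term has type (I). We can then choose finite $p_j$ with $1/p_j>\iota(z_j)$ and $\sum_{j\ge1}1/p_j<1/2$. For some $0<\delta\le1/4$, each $z_j$ with $j\ge1$ is bounded in $W^{\delta,p_j}(\Omega)$. By H\"older's inequality, a translation by $y$ changes $A(x,Ju)z_1\cdots z_l$ by $O(|y|^\delta)$ in $L^2(\Omega\cap(\Omega-y))$. This product is therefore bounded in $H^s(\Omega)$ for $s<\delta$, which proves the claim.

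The operator $DF(u^*)-L_{u^*}$ is compact. Indeed, in each of its terms, $h$ or $\varphi$ enters through a derivative of positive excess, and hence through a compact embedding. We approximate it in norm by a finite-rank operator $K_0$, with $\langle K_0h,\varphi\rangle$ a linear combination of products of moments of $h$ and of $\varphi$. We do this so closely that $L_{u^*}+K_0:X\to W'$ is invertible.

By Sneiberg's theorem, $L_{u^*}+K_0$ is also invertible from $X_s$ to $W'_s$ for a small $s>0$. Both statements persist for $L_u+K_0$ with $u$ near $u^*$, with uniform bounds. For $u=u(c)$ we have
\[
(L_u+K_0)u=p'c-G(u)+K_0u,
\]
and the right-hand side is bounded in $W'_s$. Hence $u(c)$ is bounded in $X_s$.
\end{proof}

The next lemma allows us to evaluate dual norms on a surrogate space.

\begin{lemma}\label{lem:riesz}
There are $C,\gamma>0$, depending only on $W$, with the following property. Let $\phi\in W'$ be given by $\langle\phi,\varphi\rangle=\sum_z\int_\Omega b_z\,z\,dx$, where $z$ runs over the derivatives of $\varphi$. Suppose that the $b_z$ are holomorphic near $\overline\D^d$, with $\|b_z\|_{C^1(\overline\D^d)}\le M$. Then
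\[
\dist_W(R^{-1}\phi,\cS_n(W))\le CMe^{-\gamma n}.
\]
\end{lemma}

\begin{proof}
Put $w=R^{-1}\phi$. We have $\|\phi\|_{W'_s}\le CM$. Sneiberg's theorem for $R$ therefore gives $\|w\|_{W_s}\le CM$ for a fixed $s>0$.

For real $\tau$ we have $R_\tau T_\tau w=\phi_\tau$, where $R_\tau=T_{-\tau}'RT_{-\tau}$ and $\phi_\tau=T_{-\tau}'\phi$. By the substitution in the previous proof, $R_\tau$ extends holomorphically to a fixed small polydisc, on which it has a bounded inverse. For small complex $\tau$, the map $\Phi_\tau$ sends $\overline\Omega$ into $\overline\D^d$. Hence $\phi_\tau$ is holomorphic there as well, with norm at most $CM$. Thus $w\in\cA(s,\rho,CM)$ for a fixed $\rho$, and Proposition~\ref{prop:approx} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:branch}]
\emph{Constants.} Let $S=R^{-1}DF(u^*)$. Choose rationals $0<\sigma<L$ with $\sigma\|h\|\le\|Sh\|\le L\|h\|$, and put $\varepsilon=\sigma^2/(6L)$. Let $B$ be a ball of radius $\delta$ about $u^*$ on which $\|R^{-1}DF(v)-S\|\le\varepsilon/2$. We restrict $c$ so that Lemma~\ref{lem:reg} applies and $\|u(c)-u^*\|\le\delta/16$. By Proposition~\ref{prop:approx}, we can fix a surrogate $v^0$ with rational coefficients and $\|v^0-u^*\|\le\delta/16$. All estimates below are uniform in $c$, and it suffices to treat large $N$.

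\emph{The discrete loss.} Let $n=N^2$, and let $\hat u$ be the orthogonal projection of $u(c)$ onto $\cS_n(X)$. Then $\|\hat u-u(c)\|\le2^{-N}$.

Replace each coefficient $A$ of $F$ by the polynomial $A^N$ from \eqref{eq:cheb}, on a box containing $(x,Jv(x))$ for all $v\in B$. The resulting operator $F^N$ satisfies $\|F^N-F\|_{C^1(B)}\le C2^{-N}$. Let $c^N$ be a rational vector within $2^{-N}$ of $c$, and let $P$ be the orthogonal projection onto $\cS_{N^8}(W)$. Define
\[
\cG(v)=PR^{-1}\big(F^N(v)-p'c^N\big),\qquad v\in B\cap\cS_n(X).
\]
Then $\|\cG(\hat u)\|\le C2^{-N}$.

For $v\in B\cap\cS_n(X)$ and a unit vector $h\in\cS_n(X)$, the functional $DF^N(v)h$ has the form in Lemma~\ref{lem:riesz}. By Lemma~\ref{lem:arith}(i) and \eqref{eq:cheb}, we can take $M=2^{CNn^3}=2^{CN^7}$. Applying $P$ therefore changes $R^{-1}DF^N(v)h$ by at most $C2^{CN^7}e^{-\gamma N^8}$. Writing $S_n$ for the restriction of $S$ to $\cS_n(X)$, we obtain
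\begin{equation}\label{eq:near}
\|D\cG(v)-S_n\|\le\varepsilon\qquad\text{on }B\cap\cS_n(X).
\end{equation}

\emph{The gradient flow.} We run the explicit Euler scheme for $\frac12\|\cG\|_W^2$, in the inner product of $X$:
\[
v^{j+1}=v^j-L^{-2}D\cG(v^j)^*\cG(v^j)+e^j,\qquad\|e^j\|_X\le2^{-N}.
\]
Here $e^j\in\cS_n(X)$ is the rounding error. Put $y^j=v^j-\hat u$, and suppose that $v^j\in B$. By \eqref{eq:near} and the mean value inequality,
\[
\|D\cG(v^j)^*\cG(v^j)-S_n^*S_ny^j\|\le3L\varepsilon\|y^j\|+C2^{-N}.
\]
Since $\|I-L^{-2}S_n^*S_n\|\le1-\sigma^2/L^2$, it follows that
\[
\|y^{j+1}\|\le\Big(1-\frac{\sigma^2}{2L^2}\Big)\|y^j\|+C2^{-N}.
\]
By induction, $\|y^j\|\le\delta/4$ and $v^j\in B$ for all $j$. After $O(N)$ steps we have $\|v^j-u(c)\|\le C2^{-N}$. Increasing $N$ by a constant gives the required accuracy.

\emph{Bit cost.} Let $(h_i)$ and $(\varphi_i)$ be the coefficient bases of $\cS_n(X)$ and $\cS_{N^8}(W)$. One step is a fixed matrix expression in the inverses of their Gram matrices and in the numbers
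\[
\langle F^N(v^j)-p'c^N,\varphi_i\rangle,\qquad\langle DF^N(v^j)h_{i'},\varphi_i\rangle .
\]
These numbers and the Gram entries are integrals of the type in Lemma~\ref{lem:arith}(ii), because $q_n$ divides $q_{N^8}$. Their numerators have polynomial degree in a fixed number of variables, so they can be expanded in polynomial time.

By Lemma~\ref{lem:arith}(i), all matrices involved, including the inverse Gram matrices, have norm at most $2^{\operatorname{poly}(N)}$. The same holds for the coefficient vectors of elements of $B\cap\cS_n(X)$. Hence a working precision polynomial in $N$, the same in every step, ensures $\|e^j\|\le2^{-N}$. The total cost is polynomial in $N$.
\end{proof}

\section{Counter Machines as Boundary Value Problems}\label{app:C}

\begin{proof}[Proof of Lemma~\ref{lem:machine}]
\emph{Step 1: machines as operators.} A two-counter machine has a finite set $\Sigma$ of states, including a start state $q_0$ and a halting state $q_\infty$. Its counters are $(m_1,m_2)\in\Z^2$. In each non-halting state, it either adds $\pm1$ to a counter and changes state, or branches according to whether a counter is zero. We give each non-halting state a rational weight in $(0,1/(8|\Sigma|)]$.

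Represent the configuration $(q,m_1,m_2)$ by the function $\chi(x_1)^{m_1}\chi(x_2)^{m_2}\mathbf e_q$ in $L^2(\Omega;\mathbb C^\Sigma)$. Let $\mathsf T$ be the linear operator that sends it to the weight of $q$ times its successor, and that sends halting configurations to zero. A counter update is multiplication by $\chi(x_j)^{\pm1}$. The two branches of a test are $A_j$ and $I-A_j$, where $A_j$ averages in $x_j$ with respect to $\frac2\pi\frac{dx_j}{1+x_j^2}$.

Consider the weighted $\ell^2$ norms of the Fourier coefficients with the weights
\begin{equation}\label{eq:weights}
1,\qquad(1+|m_1|+|m_2|)^2,\qquad(3/2)^{|m_1|+|m_2|}.
\end{equation}
In each of them a shift has norm at most $4$, so $\|\mathsf T\|\le1/2$. For a function $v$ of $x_1$, the equation
\begin{equation}\label{eq:run}
w-\mathsf Tw=v\,\mathbf e_{q_0}
\end{equation}
is therefore uniquely solvable in each of these spaces that contains $v$.

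Put $Ev=w_{q_\infty}$. By the Neumann series, $E\chi^m=0$ if the machine does not halt from $(q_0,m,0)$. If it halts with counters $(m_1,m_2)$, then $E\chi^m$ equals $\chi(x_1)^{m_1}\chi(x_2)^{m_2}$ times the product of the weights along the run.

\emph{Step 2: three weighted machines.} Take a register machine, with at least two registers, that behaves as follows on the input $(n,0,\dots,0)$. It computes $\alpha(n)$. It passes $\max\{\alpha(n),0\}$ times through an idle instruction marked $+$, and $\max\{-\alpha(n),0\}$ times through one marked $-$. It then halts with $(n,0,\dots,0)$.

Minsky's simulation \cite[Chapter 14]{Min} stores the registers in the first counter, as the exponents of the first few primes, and uses the second counter as scratch space. It only multiplies by, divides by, and tests divisibility by these primes. Hence it preserves any positive cofactor coprime to them. An idle instruction is realized as a test with equal branches.

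Let $Q$ be the product of the odd primes used. We prepend divisibility tests that make the machine halt, with its input restored, if $\gcd(m,Q)>1$. For every $m\ge1$, the resulting machine runs from $(q_0,m,0)$ to $(q_\infty,m,0)$. The number of visits to $+$, minus the number of visits to $-$, is $\bar\alpha(m)$.

Let $E_1$ be the operator of this machine when all weights equal $t_0=1/(16|\Sigma|)$. Let $E_2$ be obtained by giving $+$ the weight $2t_0$ and $-$ the weight $t_0/2$. For $m\ge1$, the function $E_1\chi^m$ is a nonzero multiple of $\chi(x_1)^m$, and $E_2\chi^m=2^{\bar\alpha(m)}E_1\chi^m$.

Let $E_3$ belong to the machine that adds $1$ to both counters as long as the first is nonzero. It halts exactly for $m\le0$, with counters $(0,-m)$. So $E_3v=0$ if and only if the Fourier coefficients $v_m$ vanish for all $m\le0$.

Put $f_0=\sum_{m\ge1}2^{-m}\chi^m=\chi/(2-\chi)$. Comparing Fourier coefficients, we find for $v\in L^2(-1,1)$ that
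\begin{equation}\label{eq:pin}
E_3v=0\ \text{ and }\ E_1v=E_2f_0\quad\Longleftrightarrow\quad v=h .
\end{equation}

\emph{Step 3: a local system.} We take as unknowns a function $v$ with $\partial_2v=0$, and vectors $w^1,w^2,w^3$. These satisfy the three copies of \eqref{eq:run}, with inputs $v$, $f_0$ and $v$, respectively. We add the equations $w^1_{q_\infty}=w^2_{q_\infty}$ and $w^3_{q_\infty}=0$.

The only nonlocal operations are the averages. For each scalar component $w$ and each $j\in\{1,2\}$, we introduce unknowns $y,z$ with
\begin{equation}\label{eq:avg}
\partial_jy=0,\qquad w-y=(1+x_j^2)\,\partial_j(\varrho_jz),
\end{equation}
and we replace $A_jw$ by $y$.

Suppose that $w,y,z\in L^2$ satisfy \eqref{eq:avg} in the sense of distributions. On almost every line in direction $j$, the function $\varrho_jz$ lies in $H^1$. It vanishes at both ends, because $z$ is square integrable. Integration then gives
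\begin{equation}\label{eq:aux}
y=A_jw,\qquad\varrho_jz=\int_{-1}^{x_j}\frac{w-A_jw}{1+x_j^2}\,dx_j .
\end{equation}
Conversely, \eqref{eq:aux} solves \eqref{eq:avg}, and $z\in L^2$ by Hardy's inequality. In view of \eqref{eq:pin}, the linear first-order system so obtained has exactly one solution $U$ in $L^2$. Its coefficients and right-hand side are rational functions over $\mathbb Q(i)$ without poles on $\overline\Omega$.

\emph{Step 4: boundary conditions and regularity.} Substitute $U=u/(\varrho_1\varrho_2)$ and clear denominators, none of which vanishes in $\Omega$. Then separate real and imaginary parts, listing those of $\varrho_1\varrho_2v$ first. This gives a first-order system $\cN u=f$ with integer polynomial data.

If $u\in H^2\cap H_0^1$, then $\partial_2u$ vanishes on the sides $x_1=\pm1$. Two applications of Hardy's inequality give
\[
\|u/(\varrho_1\varrho_2)\|_{L^2}\le C\|\partial_2u/\varrho_1\|_{L^2}\le C\|\partial_1\partial_2u\|_{L^2}.
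\]
So there is at most one solution in $H^2\cap H_0^1$.

By assumption, $h$ has finite norm for the second weight in \eqref{eq:weights}, and so does $f_0$. Hence $w^1,w^2,w^3$ and the functions $y$ and $\varrho_jz$ in \eqref{eq:aux} lie in $H^2(\Omega)$. It follows that $u^*=\varrho_1\varrho_2U$ lies in $H^2\cap H_0^1$. It is the only zero of the loss. Since the loss is the squared norm of an affine map, it is therefore strictly convex.

If $\alpha$ is bounded, then $h$ and $f_0$ have finite norm for the third weight. All Fourier series above then converge geometrically, so $u^*$ is analytic near $\overline\Omega$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{SBK} J.~E. Suarez Cardona, H.~Boche, G.~Kutyniok. A variational framework for the complexity of PDE solutions. arXiv:2510.21290.

\bibitem{PR} M.~B. Pour-El, J.~I. Richards. \emph{Computability in Analysis and Physics}. Springer, 1989.

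\bibitem{KSZ} A.~Kawamura, F.~Steinberg, M.~Ziegler. On the computational complexity of the Dirichlet problem for Poisson's equation. \emph{Math. Structures Comput. Sci.} 27 (2017).

\bibitem{BBK} A.~Bacho, H.~Boche, G.~Kutyniok. Complexity blowup for solutions of the Laplace and the diffusion equation. arXiv:2212.00693.

\bibitem{KPSZ} I.~Koswara, G.~Pogudin, S.~Selivanova, M.~Ziegler. Bit-complexity of classical solutions of linear evolutionary systems of partial differential equations. \emph{J. Complexity} 76 (2023).

\bibitem{DL} J.~Denef, L.~Lipshitz. Power series solutions of algebraic differential equations. \emph{Math. Ann.} 267 (1984).

\bibitem{Min} M.~Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{SSTZ} S.~Selivanova, F.~Steinberg, H.~Thies, M.~Ziegler. Exact real computation of solution operators for linear analytic systems of partial differential equations. In \emph{Computer Algebra in Scientific Computing}, Springer, 2021.

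\bibitem{BMT} N.~Bazhenov, M.~Mustafa, A.~Tesfahun. Feasible computation for the one-dimensional nonlinear Klein--Gordon equation. arXiv:2612.36466.

\bibitem{KF} K.-I. Ko, H.~Friedman. Computational complexity of real functions. \emph{Theoret. Comput. Sci.} 20 (1982).

\bibitem{Ko} K.-I. Ko. \emph{Complexity Theory of Real Functions}. Birkh\"auser, 1991.

\bibitem{LVZ} A.~Leykin, J.~Verschelde, A.~Zhao. Newton's method with deflation for isolated singularities of polynomial systems. \emph{Theoret. Comput. Sci.} 359 (2006).

\bibitem{Sim} L.~Simon. Asymptotics for a class of non-linear evolution equations, with applications to geometric problems. \emph{Ann. of Math.} 118 (1983).

\bibitem{CDN} M.~Costabel, M.~Dauge, S.~Nicaise. Analytic regularity for linear elliptic systems in polygons and polyhedra. \emph{Math. Models Methods Appl. Sci.} 22 (2012). arXiv:1002.1772.

\bibitem{MS} C.~Marcati, C.~Schwab. Analytic regularity for the incompressible Navier--Stokes equations in polygons. \emph{SIAM J. Math. Anal.} 52 (2020). arXiv:2004.11264.

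\bibitem{New} D.~J. Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.} 11 (1964).

\bibitem{GT} A.~Gopal, L.~N. Trefethen. Solving Laplace problems with corner singularities via rational functions. \emph{SIAM J. Numer. Anal.} 57 (2019). arXiv:1905.02960.

\bibitem{BHH} N.~Boull\'e, A.~Herremans, D.~Huybrechs. Multivariate rational approximation of functions with curves of singularities. arXiv:2312.13202.

\bibitem{Ang} S.~Angenent. Nonlinear analytic semiflows. \emph{Proc. Roy. Soc. Edinburgh Sect. A} 115 (1990).

\bibitem{AC} J.~Aguilar, J.~M. Combes. A class of analytic perturbations for one-body Schr\"odinger Hamiltonians. \emph{Comm. Math. Phys.} 22 (1971).

\bibitem{Sne} I.~Ya. Sneiberg. Spectral properties of linear operators in interpolation families of Banach spaces. \emph{Mat. Issled.} 9 (1974).

\bibitem{BLP} J.~H. Bramble, R.~D. Lazarov, J.~E. Pasciak. A least-squares approach based on a discrete minus one inner product for first order systems. \emph{Math. Comp.} 66 (1997).

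\bibitem{KMRZ} A.~Kawamura, N.~M\"uller, C.~R\"osnick, M.~Ziegler. Computational benefit of smoothness: parameterized bit-complexity of numerical operators on analytic functions and Gevrey's hierarchy. \emph{J. Complexity} 31 (2015).

\bibitem{Tre} L.~N. Trefethen. \emph{Approximation Theory and Approximation Practice}. Extended edition, SIAM, 2019.

\bibitem{Loj} S.~{\L}ojasiewicz. \emph{Ensembles semi-analytiques}. IH\'ES lecture notes, 1965.

\bibitem{GR} V.~Girault, P.-A. Raviart. \emph{Finite Element Methods for Navier--Stokes Equations}. Springer, 1986.

\bibitem{Gri} P.~Grisvard. Caract\'erisation de quelques espaces d'interpolation. \emph{Arch. Rational Mech. Anal.} 25 (1967).

\end{thebibliography}
\end{document}
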